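# A short convergence proof for mesh adaptive direct multisearch

Claude

*Autonomous unpublished manuscript*

**Abstract**

DMulti-MADS is a direct search method for constrained multiobjective blackbox optimization. Its main convergence theorem states that a feasible limit of a refining subsequence is Pareto-Clarke critical, provided that the objectives are Lipschitz continuous near it, the hypertangent cone is nonempty, and the refining directions are dense in the Clarke tangent cone. This note derives the theorem, under the same hypotheses, from one elementary inequality. The usual extension by continuity from hypertangent to tangent directions disappears, and no theorem of nonsmooth analysis is used.

The existence of a refining subsequence in every linked sequence is also proved, for a compact level set and commensurable mesh sizes. The original analysis uses the latter condition tacitly, and an example shows that it cannot be omitted.

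**Key words.** Multiobjective optimization, blackbox optimization, mesh adaptive direct search, Pareto-Clarke stationarity.

## 1 Introduction

The problem under study is

$$MOP:\quad \min_{x\in\Omega} f(x)=[f_1(x),\ldots,f_m(x)]^\top,$$

with $\Omega\subseteq\mathbb R^n$ and objectives $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that are known only through their values.

For a single objective, the analysis of mesh-based direct search has two parts. A lattice argument, due to Torczon [14] and developed by Audet and Dennis [2], shows that the mesh becomes arbitrarily fine. Clarke's calculus [7] then turns unsuccessful polls into a stationarity condition. Audet and Dennis [3] carry this out under general constraints for the mesh adaptive direct search (MADS) algorithm.

For several objectives, the direct multisearch (DMS) method of Custódio, Madeira, Vaz and Vicente [8] maintains a list of non dominated points. Liuzzi, Lucidi and Rinaldi [11] follow individual members of such a list by means of linked sequences. Bigeon, Le Digabel and Salomon [5] combine these ideas in DMulti-MADS and state a stationarity result for every linked sequence.

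The stationarity proofs in [5, 8, 13] share one route, and recent variants of DMS inherit their guarantees from it [9]. An inequality is first proved along hypertangent refining directions. It is then extended to the Clarke tangent cone through two imported results: that cone is the closure of the nonempty hypertangent cone [7, 12], and the generalized derivative along a tangent direction is a limit of derivatives along hypertangent ones [3, Proposition 3.9].

This note removes the second stage. To compare a poll step with a direction $v$, the earlier proofs keep the poll center and move the poll point, which may then leave $\Omega$ if $v$ is only tangent. Here the poll point is kept and the center is moved. This gives Lemma 4.4, from which the main results of [5], Theorems 5.4 and 5.5, follow in a few lines with no added hypothesis (Theorem 4.5).

The supporting existence results [5, Theorems 5.1–5.3] are reproved as well. Besides a compact level set, they need commensurable mesh sizes, which a rational initial frame size guarantees. Without that condition they are false as stated. Numbering from [5] refers to its 2020 version. References serve for credit and comparison only, and no proof below relies on them.

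Section 2 recalls Pareto dominance and Section 3 describes the algorithm. Section 4 contains the proofs. Section 5 compares them with earlier ones and gives the counterexample.

## 2 Pareto dominance

**Definition 2.1.** For $x,y\in\Omega$, the point $y$ *dominates* $x$, written $y\prec x$, if $f_i(y)\le f_i(x)$ for all $i$, with strict inequality for at least one $i$.

In particular,

$$y\not\prec x\quad\Longrightarrow\quad f_i(y)\ge f_i(x)\ \text{ for some } i. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_\epsilon(x)$ is the open ball of center $x$ and radius $\epsilon$.

## 3 The DMulti-MADS algorithm

Fix $x^0\in\Omega$, $\Delta^0>0$, a rational $\tau\in(0,1)$, a nonsingular matrix $G\in\mathbb R^{n\times n}$ and a constant $b>0$. The algorithm maintains a finite list $L^k$ of feasible points, each with its own *frame size*, starting from $L^0=\{(x^0,\Delta^0)\}$. Iteration $k=0,1,2,\ldots$ obeys three rules.

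1. **Selection.** A pair $(x^k,\Delta^k)\in L^k$ with the largest frame size is chosen. The point $x^k$ is the *center*, and $\delta^k=\min\{\Delta^k,(\Delta^k)^2\}$ is the *mesh size*.

2. **Search and poll.** Finitely many trial points of $x^k+\delta^kG\mathbb Z^n$ are evaluated. The iteration is *successful* if a feasible one dominates $x^k$. Otherwise it is *unsuccessful*, and the trial points include the whole *poll set* $P^k$, whose elements satisfy $0<\|p-x^k\|\le b\Delta^k$.

3. **Update.** Among the feasible points evaluated so far, including $x^0$, the list $L^{k+1}$ holds those dominated by no other. A point entering the list receives the frame size $\Delta^k$ or $\tau^{-1}\Delta^k$. A point staying in the list keeps its frame size, except that the center of an unsuccessful iteration receives $\tau\Delta^k$.

Algorithms 2–4 of [5] follow these rules, with any search strategy and with complete or opportunistic polling. Only new points are inserted, so evaluating a listed point again does not create a second entry. The non-cycling argument of [5] requires the same convention.

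## 4 Convergence analysis of DMulti-MADS

Sections 4.1 and 4.2 produce refining subsequences. Sections 4.3 and 4.4 establish stationarity at their limits, and do not use the two assumptions below.

**Assumption A.** The set $\mathcal L=\bigcup_{i=1}^m\{x\in\Omega: f_i(x)\le f_i(x^0)\}$ is compact.

**Assumption B.** The mesh sizes are commensurable: every ratio $\delta^k/\delta^0$ is rational.

Assumption A is part of [5, Assumption 5.1]. No listed point is dominated by $x^0$, so all listed points lie in $\mathcal L$ by (1).

Every frame size has the form $\Delta^0\tau^r$ with $r\in\mathbb Z$. Assumption B therefore holds if $\Delta^0$ is rational, or if $\Delta^k\le1$ for all $k$.

### 4.1 Preliminaries

The first proof is the lattice argument of [2, 14], concluded by the pigeonhole principle.

**Theorem 4.1.** *Under Assumptions A and B, $\liminf_k\Delta^k=\liminf_k\delta^k=0$.*

*Proof.* Suppose instead that $\Delta^k\ge\eta>0$ for all $k$. If a point $x$ enters the list at iteration $k$, then $G^{-1}(x-x^k)$ is $\delta^k$ times a nonzero integer vector, so $\delta^k\le\|G^{-1}\|\operatorname{diam}\mathcal L$. On the iterations at which a point enters, $\Delta^k$ is thus bounded above and away from zero. Being of the form $\Delta^0\tau^r$, it takes finitely many values there.

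By Assumption B, the corresponding mesh sizes are integer multiples of one number $\sigma>0$. By induction on $k$, all listed points belong to the finite set $\mathcal L\cap(x^0+\sigma G\mathbb Z^n)$.

Some point is therefore the center infinitely often. A point that leaves the list never returns, so this one never leaves, and all of these iterations are unsuccessful. Each of them multiplies its frame size by $\tau$, and nothing else changes that size. This contradicts $\Delta^k\ge\eta$. □

The same conclusion holds for the average frame and mesh sizes over $L^k$, since they are at most $\Delta^k$ and $\delta^k$.

### 4.2 Refining subsequences and directions

**Definition 4.1.** A sequence of pairs $(x^{j_k},\Delta^{j_k})\in L^k$, $k\ge0$, is *linked* if, for each $k$, either $x^{j_{k+1}}=x^{j_k}$, or $x^{j_k}=x^k$ and $x^{j_{k+1}}$ enters the list at iteration $k$.

**Definition 4.2.** An infinite subsequence $\{x^k\}_{k\in K}$ of centers is *refining* if all iterations in $K$ are unsuccessful and $\Delta^k\to0$, or equivalently $\delta^k\to0$, along $K$.

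**Theorem 4.2.** *Under Assumptions A and B, every linked sequence satisfies $\liminf_k\Delta^{j_k}=0$ and contains a refining subsequence that converges to a point of $\Omega$.*

*Proof.* The first claim follows from $0<\Delta^{j_k}\le\Delta^k$ and Theorem 4.1. Hence the set $K$ of indices with $\Delta^{j_{k+1}}<\min_{l\le k}\Delta^{j_l}$ is infinite, and $\Delta^{j_{k+1}}\to0$ along $K$.

An entering point has frame size at least $\Delta^k\ge\Delta^{j_k}$. For $k\in K$, the decrease therefore means that $x^{j_k}=x^k$ is the center of an unsuccessful iteration, with $\Delta^k=\tau^{-1}\Delta^{j_{k+1}}$. So $\{x^{j_k}\}_{k\in K}$ is refining. It has a convergent subsequence in the compact set $\mathcal L\subseteq\Omega$. □

**Definition 4.3.** A vector $d\ne0$ is a *refining direction* for $\hat x$ if there are a refining subsequence $\{x^k\}_{k\in K}$ converging to $\hat x$ and points $p^k\in P^k\cap\Omega$ such that

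$$\lim_{k\in K}\frac{p^k-x^k}{\|p^k-x^k\|}=\frac d{\|d\|}.$$

Positive multiples of refining directions are refining directions. A subsequence of a refining subsequence is refining, so this definition includes all the directions of [5, Definition 5.3].

### 4.3 Tangent cones and generalized derivatives

Fix $\hat x\in\Omega$. The following notions are the standard ones [3, 7].

**Definition 4.4.** A vector $v$ belongs to the *Clarke tangent cone* $T=T^{Cl}_\Omega(\hat x)$ if, for all sequences $y^k\to\hat x$ in $\Omega$ and $t^k\to0^+$, there are vectors $w^k\to v$ with $y^k+t^kw^k\in\Omega$ for all large $k$.

A vector $h$ belongs to the *hypertangent cone* $H=T^H_\Omega(\hat x)$ if, for some $\epsilon>0$,

$$y+tw\in\Omega\quad\text{whenever } y\in\Omega\cap B_\epsilon(\hat x),\ w\in B_\epsilon(h),\ 0<t<\epsilon. \tag{2}$$

**Lemma 4.3.** *The set $H$ is open and invariant under positive scaling, and $T+H\subseteq T$.*

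*Proof.* If (2) holds for $h$, then it holds with $\epsilon/2$ for every vector of $B_{\epsilon/2}(h)$, and with $\epsilon\min\{s,1/s\}$ for $sh$, where $s>0$.

Let $v\in T$ and $h\in H$, and take $y^k,t^k,w^k$ as in Definition 4.4. The feasible points $y^k+t^kw^k$ tend to $\hat x$, so (2) gives $y^k+t^k(w^k+h)\in\Omega$ for large $k$. Thus $v+h\in T$. □

For $f$ Lipschitz continuous near $\hat x$, the *Clarke-Jahn derivatives* are

$$f_i^\circ(\hat x;v)=\limsup_{\substack{y\to\hat x,\ t\to0^+\\ y\in\Omega,\ y+tv\in\Omega}}\frac{f_i(y+tv)-f_i(y)}t,$$

with the convention $\sup\emptyset=-\infty$. An upper limit commutes with a finite maximum, so

$$\Phi(v):=\max_i f_i^\circ(\hat x;v)=\limsup_{\substack{y\to\hat x,\ t\to0^+\\ y\in\Omega,\ y+tv\in\Omega}}\ \max_i\frac{f_i(y+tv)-f_i(y)}t. \tag{3}$$

**Definition 4.5.** The point $\hat x$ is *Pareto-Clarke critical* if $\Phi(v)\ge0$ for all $v\in T$. When $f$ is differentiable at $\hat x$, it is *Pareto-Clarke KKT critical* if $\max_i\nabla f_i(\hat x)^\top v\ge0$ for all $v\in T$.

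In [5], the KKT condition is required only on $H$, which is contained in $T$ by Lemma 4.3, since $0\in T$.

### 4.4 Convergence results

The main theorem rests on the following inequality.

**Lemma 4.4.** *Let each $f_i$ be Lipschitz continuous with constant $\nu$ near $\hat x\in\Omega$. If $d$ is a refining direction for $\hat x$ and $v\in\mathbb R^n$ satisfies $d-v\in H$, then*

$$\Phi(v)\ge-\nu\|d-v\|.$$

*Proof.* Take $x^k$ and $p^k$, $k\in K$, from Definition 4.3. Write $p^k=x^k+t^ku^k$ with $t^k=\|p^k-x^k\|/\|d\|$. Along $K$, one has $u^k\to d$ and $0<t^k\le b\Delta^k/\|d\|\to0$. Step back from the poll point along $v$:

$$y^k:=p^k-t^kv=x^k+t^k(u^k-v).$$

Then $y^k\to\hat x$ and $y^k+t^kv=p^k\in\Omega$. Since $u^k-v\to d-v\in H$, property (2) gives $y^k\in\Omega$ for large $k$. The pairs $(y^k,t^k)$ are thus admissible in (3).

Iteration $k$ is unsuccessful, so $p^k\not\prec x^k$. For large $k$, (1) and the Lipschitz bound give an index $i$, depending on $k$, with

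$$f_i(y^k+t^kv)=f_i(p^k)\ge f_i(x^k)\ge f_i(y^k)-\nu t^k\|u^k-v\|.$$

The maximum in (3) at $(y^k,t^k)$ is therefore at least $-\nu\|u^k-v\|$, which tends to $-\nu\|d-v\|$. □

**Theorem 4.5 (main theorem).** *Let a refining subsequence converge to $\hat x\in\Omega$, and let $f$ be Lipschitz continuous near $\hat x$.*

*(i) If $d\in H$ is a refining direction for $\hat x$, then $f_i^\circ(\hat x;d)\ge0$ for some $i$.*

*(ii) If $H\neq\emptyset$ and the refining directions for $\hat x$ are dense in $T$, then $\hat x$ is Pareto-Clarke critical.*

*(iii) If $f$ is moreover strictly differentiable at $\hat x$, then $\nabla f_i(\hat x)^\top d\ge0$ for some $i$ in case (i), and $\hat x$ is Pareto-Clarke KKT critical in case (ii).*

*Proof.* (i) For $\epsilon>0$, the direction $(1+\epsilon)d$ is refining and $(1+\epsilon)d-d=\epsilon d\in H$. Lemma 4.4 gives $\Phi(d)\ge-\nu\epsilon\|d\|$. Let $\epsilon\to0$.

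(ii) Let $v\in T$ and $\epsilon>0$. By Lemma 4.3, the set $v+(H\cap B_\epsilon(0))$ is nonempty, open and contained in $T$. It therefore contains a refining direction, and Lemma 4.4 gives $\Phi(v)\ge-\nu\epsilon$. Let $\epsilon\to0$.

(iii) By strict differentiability, $(f_i(y+tv)-f_i(y))/t\to\nabla f_i(\hat x)^\top v$ as $y\to\hat x$ and $t\to0^+$. Hence $\nabla f_i(\hat x)^\top v\ge f_i^\circ(\hat x;v)$ for every $v$. □

This proves Theorem 5.4, Corollary 5.4.1 and Theorem 5.5 of [5]. Together with Theorem 4.2, it gives the result for linked sequences.

**Corollary 4.5.1.** *Under Assumptions A and B, every linked sequence contains a refining subsequence converging in $\Omega$. The limit $\hat x$ of any such subsequence is Pareto-Clarke critical, provided that $f$ is Lipschitz continuous near $\hat x$, that $T^H_\Omega(\hat x)\ne\emptyset$, and that the refining directions for $\hat x$ are dense in $T^{Cl}_\Omega(\hat x)$.*

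**Remark.** Two variants found in the literature are also covered.

- In [13], $f_i^\circ(\hat x;v)$ for $v\in T$ is introduced as the limit of $f_i^\circ(\hat x;h)$ as $h\to v$ in $H$. Part (ii) gives $\Phi\ge0$ on $H$, and this inequality passes to the limit.
- In [6], the selection rule asks only that $\Delta^k$ be at least $c$ times the largest frame size, for a fixed $c\in(0,1]$. It suffices to use $\Delta^{j_k}\le\Delta^k/c$ in the proof of Theorem 4.2, noting that $\Delta^{j_k}=\Delta^k$ whenever the linked sequence moves to an entering point.

## 5 Discussion

### 5.1 Comparing with earlier proofs

The table sets the proof of Theorem 4.5 against the route followed in [5, Theorems 5.4–5.5], [8, Theorems 4.8–4.9] and [13, Theorems 3.19–3.20].

| Ingredient | Earlier route | This note |
|---|---|---|
| Lipschitz estimate at unsuccessful polls | Proved for hypertangent directions | Lemma 4.4 |
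| $T$ is the closure of $H$ when $H\neq\emptyset$ | Imported from [7, 12] | Replaced by Lemma 4.3 |
| Limit formula for $f_i^\circ(\hat x;\cdot)$ on $T$ | Imported from [3] | Not needed |
| Subsequences to fix the objective index | Two extractions | None |

Lemma 4.4 takes one Lipschitz estimate, as the first step of the earlier route does, but it already reaches the boundary of $T$. No continuity, subadditivity or homogeneity of the generalized derivative is used, and neither is convexity of the cones.

To see why the choice of the moved point matters, let $\Omega$ be a closed disk, let $x^k=\hat x$ be a boundary point, and let $v\neq0$ be tangent to the circle there. Then $x^k+tv$ is infeasible for every $t>0$, so no difference quotient along $v$ can start at the center. The quotient from $p^k-t^kv$ to $p^k$ is admissible for large $k$ whenever $d$ points strictly inward.

Several ingredients are classical. Moving a base point along a hypertangent vector already occurs inside the proof of [3, Proposition 3.9], which is the closest precedent. The contribution here is to apply that move directly to the poll step, which makes the proposition and the separate hypertangent case unnecessary. Lemma 4.3 is an elementary fragment of the usual theory of the two cones [7, Section 2.4]. Expressing Pareto criticality through a maximum over the objectives is standard in the smooth case [10].

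### 5.2 An example with incommensurable mesh sizes

The algorithm of [5] allows any $\Delta^0>0$, and the proof of its Theorem 5.1 treats all evaluated points as lying on one mesh. For irrational $\Delta^0$, however, the two branches of $\min\{\Delta,\Delta^2\}$ give incommensurable values. The following example exploits this, in the spirit of Audet's example on the rationality of the update factor in pattern search [1].

Take $n=1$, $m=2$, $\Omega=[0,5/2]$, $x^0=0$, $G=1$, $\tau=1/2$, $\Delta^0=\sqrt2$ and $P^k=\{x^k\pm\delta^k\}$. For $j\ge0$, let

$$\alpha_j=j\sqrt2-\lfloor j\sqrt2\rfloor,\qquad \beta_j=\alpha_j+\sqrt2.$$

These points are feasible and pairwise distinct, and $\alpha_{j+1}-\beta_j\in\{-1,-2\}$. Set $f_1=f_2=g$, where

$$g(\alpha_j)=\frac1{2j+1},\qquad g(\beta_j)=\frac1{2j+2},\qquad g=1\text{ elsewhere}.$$

The objectives are bounded and $\mathcal L=\Omega$ is compact. So [5, Assumption 5.1], which requires no continuity, holds.

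Let the search propose $\alpha_{j+1}$ at iteration $4j+3$ and be empty otherwise. As in [5, Algorithm 3], a point dominating the center receives the frame size $2\Delta^k$. By induction on $j$, the list always has one element and the run is as follows.

| $k$ | $x^k$ | $\Delta^k$ | $\delta^k$ | Outcome |
|---|---|---|---|---|
| $4j$ | $\alpha_j$ | $\sqrt2$ | $\sqrt2$ | Success at the poll point $\beta_j$; the other poll point is infeasible |
| $4j+1$ | $\beta_j$ | $2\sqrt2$ | $2\sqrt2$ | Failure: both poll points are infeasible |
| $4j+2$ | $\beta_j$ | $\sqrt2$ | $\sqrt2$ | Failure: $\alpha_j$ is dominated and $\beta_j+\sqrt2>5/2$ |
| $4j+3$ | $\beta_j$ | $\sqrt2/2$ | $1/2$ | Success at the search point $\alpha_{j+1}\in\beta_j+\frac12\mathbb Z$ |

Thus $\delta^k\ge1/2$ for all $k$, and there is no refining subsequence. Assumption B cannot be dropped from Theorems 4.1 and 4.2, and Theorems 5.1–5.3 of [5] need a condition of this kind. Theorem 4.5 is unaffected.

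The scaled rule $\delta^k=\min\{\Delta^k,(\Delta^k)^2/\Delta^0\}$, used in [4], satisfies Assumption B for every $\Delta^0>0$. The proofs of Section 4 apply to it unchanged.

## 6 Conclusion

The main theorem of DMulti-MADS follows, under its original hypotheses, from one inequality obtained by stepping back from a poll point along the direction to be tested. The argument uses only the definitions of the two cones and of the Clarke-Jahn derivative. With a compact level set and commensurable mesh sizes, the classical lattice argument supplies a convergent refining subsequence in every linked sequence.
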